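\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient descent turns a black box Gaussian random field\\ into a norm-constrained kernel machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine what the ``black box'' model of Chouza, Roberts and Zohren learns. The model replaces a neural network by one fixed Gaussian random field of $N$ parameters and of the input. It can approximate arbitrary labels, and its training loss is highly non-convex. We prove that minibatch gradient descent nevertheless solves a convex problem. With the output divided by $\sqrt N$, and with $N\to\infty$ before the number of steps, the risk converges to its minimum over the ball of radius exactly $2$ in the Hilbert space of the Gaussian kernel. This holds for plain online training with cross-entropy loss on continuous inputs of dimension at least $15$. With a vanishing perturbation it holds for all smooth convex losses and all bounded data. Whenever the constraint is active, the parameters escape to infinity, so this is not lazy training. We deduce a sharp interpolation threshold, generalization bounds uniform in training time, and complete forgetting of pretraining. For the unscaled classifier we show that the same radius, now $2\sqrt N$, bounds from opposite sides the risk of local minima and the risk attainable by first-order methods with $o(\sqrt N)$ steps.
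\end{abstract}

\section{Introduction}

A basic question about deep learning is which of the many functions a model can represent is selected by training. If the parameters move little, the model can be linearized and the answer is a kernel method \cite{ntk,lazy}. A different tradition treats the loss as a random landscape \cite{braydean,choromanska}. It captures the saddles and local minima that linearization removes, but it usually contains no data, and so says little about the function that is learned.

Chouza, Roberts and Zohren \cite{crz} proposed a model with both ingredients. They replace the whole network by a single realization of a Gaussian random field $\phi(\beta,x)$, where $\beta\in\R^N$ is the parameter vector and $x$ is the input. Training $\beta$ by minibatch gradient descent, they obtain over $96\%$ accuracy on the parity of MNIST digits. Their theory covers one gradient step on a scalar field. They contrast the model with kernel methods, and leave multistep minibatch training and transfer learning open.

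Scalar landscapes are now much better understood. Any fixed number of gradient steps has a deterministic limit as $N\to\infty$ \cite{benning}. For pure spherical spin glasses, Sellke \cite{sellke} proved the prediction of \cite{ck} that low temperature Langevin dynamics stops at the threshold energy, using the Hessian estimates of \cite{subag} and the hardness theory of \cite{huangsellke}. This is the closest precedent for our result, and our constant $2$ is the analogue of that threshold. For vector-valued fields, Montanari and Subag \cite{ms1,ms2} found the optimal performance of Lipschitz algorithms on random polynomial equations; the algorithms attaining it are specially designed. Gaussian surrogates of neural networks have also been studied by the methods of statistical physics \cite{urbani}. To our knowledge, the predictor selected by stochastic gradient descent has not been identified in such a model outside the lazy regime.

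We identify it for the black box. Let $\cL$ be the risk of a convex loss, and let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel on inputs. Our main result, Theorem~\ref{thm:main}, is that the iterates $\beta_t$ satisfy
\begin{equation}\label{eq:intro}
\lim_{t\to\infty}\ \lim_{N\to\infty}\ \cL\Big(\frac{\phi(\beta_t,\cdot)}{\sqrt N}\Big)=\min_{\|f\|\le 2}\cL(f).
\end{equation}
The algorithm contains no penalty, projection or early stopping. The constraint is produced by the landscape itself.

The mechanism is the following. At a point with predictor $f$, put $r=-\nabla\cL(f)$. The bulk of the Hessian of the training loss is a semicircle with lower edge $-(2\|r\|-\ip rf)$. The quantity in brackets is exactly the Frank--Wolfe duality gap \cite{jaggi} of the convex problem in \eqref{eq:intro}. Every suboptimal predictor is therefore unstable, while a separate argument shows that training cannot leave the ball. The main difficulty is to show that the instability is actually triggered, since a minibatch perturbs only finitely many of the $N$ directions.

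After fixing the model in the next section, we present our results in Section~\ref{sec:theory}. In Section~\ref{sec:tree} we construct a deterministic substitute for the field, and in Section~\ref{sec:limit} we show that it describes any number of training steps. Section~\ref{sec:response} analyzes the response function, which is used in Section~\ref{sec:main} to prove \eqref{eq:intro}. In Section~\ref{sec:finite} we compare with local minima and with other optimizers, in the original normalization of \cite{crz}. Section~\ref{sec:cons} collects consequences for learning.

\section{Gaussian random fields and the black box model}\label{sec:model}

Write $k(w,w')=e^{-|w-w'|^2/2}$ for points of any real Hilbert space, and $K$ for the same kernel on the input space $\R^d$. The field $\phi$ is centered Gaussian with covariance $k(\beta,\beta')K(x,x')$. Let $\cK$ be the RKHS of $K$ and $K_x=K(x,\cdot)$. Then
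\[
\phi(\beta,x)=\sum_{\alpha\in\mathbb N^d}\phi_\alpha(\beta)e_\alpha(x),\qquad e_\alpha(x)=\frac{x^\alpha}{\sqrt{\alpha!}}e^{-|x|^2/2},
\]
where the $e_\alpha$ form an orthonormal basis of $\cK$ and the $\phi_\alpha$ are independent fields with covariance $k$. For $r=\sum r_\alpha e_\alpha$ we put $\phi_r=\sum r_\alpha\phi_\alpha$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\sum_{|\alpha|=n}\ \sup_{|x|\le \rho}|e_\alpha(x)|\le \frac{C_{\rho,d}^{\,n}}{\sqrt{n!}} .
\end{equation}

The data $(x,y)$ have a compactly supported law $\mu$, which may be a population or the empirical measure of a training set. The loss $\ell(z,y)$ is convex in $z$, and $\ell$ and its $z$-derivatives $\ell',\ell''$ are jointly continuous. We set
\[
\cL(f)=\int\ell(f(x),y)\,d\mu,\qquad \cL_*(\rho)=\min_{f\in\cK,\ \|f\|\le\rho}\cL(f).
\]
The gradient $\nabla\cL(f)=\int\ell'(f(x),y)K_x\,d\mu$ is bounded and Lipschitz on balls of $\cK$.

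Until Section~\ref{sec:finite} the output of the model is $f^N_\beta=\phi(\beta,\cdot)/\sqrt N$. A learning rate of order one then gives steps comparable to the correlation length, as in the one-step theory of \cite{crz}. Training starts at $\beta_1=0$ and follows
\begin{equation}\label{eq:sgd}
\beta_{t+1}=\beta_t-\frac{\eta_t}{B}\sum_{i=1}^B\nabla_\beta\,\ell\big(f^N_{\beta_t}(x_{t,i}),y_{t,i}\big)+\eta_t\sigma_t\zeta_t,\qquad \eta_t=\eta\, t^{-a}.
\end{equation}
Here $\eta>0$, $a\in(\frac12,1)$ and the batch size $B\ge1$ are fixed. The samples $(x_{t,i},y_{t,i})\sim\mu$, the vectors $\zeta_t\sim\mathcal N(0,I_N/N)$ and the field are all independent. We assume one of the following.
\begin{itemize}
\item[(A)] \emph{Plain training.} $\sigma_t=0$, the inputs have a bounded density, $d(1-a)>7$, and $\ell'$ never vanishes.
\item[(B)] \emph{Vanishing perturbation.} $\sigma_t=t^{-p}$ for some $p\ge1$, which may be arbitrarily large.
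\end{itemize}
Case (A) includes the cross-entropy loss in every dimension $d\ge15$, for suitable $a$. Case (B) puts no further condition on $\mu$, $d$ or $\ell$. Constants $c,C>0$ may depend on the fixed quantities above, but not on $N$ or on time.

\section{Theoretical results}\label{sec:theory}

\subsection{A deterministic substitute for the field}\label{sec:tree}

Expansions indexed by trees are a standard tool for iterative algorithms \cite{blm,jonespesenti}. We use trees to build a single function on which the high-dimensional limit of \eqref{eq:sgd} is again stochastic gradient descent.

Let $\cG=\cK\oplus\ell^2$. The basis $o_1,o_2,\dots$ of $\ell^2$ will account for the perturbation, and in this subsection $\alpha$ ranges over the combined basis of $\cG$. Let $\mathcal T$ be the set of finite rooted trees with vertices labelled by such indices, up to isomorphism. A tree is a pair $(\alpha,n)$, where $\alpha$ is the label of the root and $n_{\mathsf T}$ is the number of copies of the tree $\mathsf T$ attached to the root. Put $\cH=\ell^2(\mathcal T)$. For $r\in\cG$ and $w\in\cH$ define $\Psi(r,w)\in\cH$ by
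\[
\Psi(r,w)_{(\alpha,n)}=r_\alpha\, e^{-|w|^2/2}\prod_{\mathsf T}\frac{w_{\mathsf T}^{n_{\mathsf T}}}{\sqrt{n_{\mathsf T}!}} .
\]
Summing the exponential series gives
\begin{equation}\label{eq:gram}
\ip{\Psi(r,w)}{\Psi(r',w')}=\ip r{r'}\,k(w,w').
\end{equation}
Thus $\Psi$ is linear in $r$, and smooth and $\|r\|$-Lipschitz in $w$. Our substitute for the field is the map $F:\cH\to\cG$ given by
\[
\ip r{F(w)}=F_r(w):=\ip w{\Psi(r,w)} .
\]
If $w=\sum_s\Psi(c_s,w_s)$ is a finite sum, then \eqref{eq:gram} yields
\begin{equation}\label{eq:formulas}
F(w)=\sum_sk(w,w_s)c_s,\qquad
\nabla F_r(w)=\Psi(r,w)+\sum_s\ip r{c_s}k(w,w_s)(w_s-w).
\end{equation}
The radius $2$ comes from an elementary inequality.

\begin{lemma}\label{lem:two}
Let $0=P_0\le P_1\le\cdots$ be orthogonal projections increasing to the identity. Suppose that $|P_{j+1}z|\le y_j:=e^{-|w-P_jw|^2/2}$ for all $j\ge0$. Then $|\ip wz|\le2-e^{-|w|^2/2}$.
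\end{lemma}

\begin{proof}
Let $w_j=|(P_{j+1}-P_j)w|$ and $z_j=|(P_{j+1}-P_j)z|$. The $y_j$ increase to $1$, and $w_j^2=2\log(y_{j+1}/y_j)$. Hence
\[
\sum_{j\ge0}y_jw_j^2\le2\sum_{j\ge0}(y_{j+1}-y_j)=2(1-y_0).
\]
We have $\sum_{i\le j}z_i^2\le y_j^2$, and $1/y_j$ is nonincreasing. Summation by parts, with $y_{-1}=0$, gives
\[
\sum_{j\ge0}\frac{z_j^2}{y_j}\le\sum_{j\ge0}\frac{y_j^2-y_{j-1}^2}{y_j}\le2 .
\]
Therefore $|\ip wz|\le\frac12\sum_j(y_jw_j^2+z_j^2/y_j)\le2-y_0$.
\end{proof}

\begin{lemma}\label{lem:F}
For all $w\in\cH$ we have $\|F(w)\|\le2-e^{-|w|^2/2}$. Moreover $|\nabla F_r|\le2e\|r\|$ and $\|\nabla^2F_r\|\le4e\|r\|$ everywhere.
\end{lemma}

\begin{proof}
Let $\|r\|=1$. Let $P_j$ project onto the trees of height at most $j$, where a single vertex has height $1$. By definition,
$P_{j+1}\Psi(r,w)=e^{-|w-P_jw|^2/2}\,\Psi(r,P_jw)$.
Lemma~\ref{lem:two} with $z=\Psi(r,w)$ gives the first claim.

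Let $v$ be a unit vector and $\omega=w+\lambda v$ with $\lambda\in\mathbb C$. Extend the series for $F_r(\omega)$ by replacing the squared norm with $\sum\omega_{\mathsf T}^2$. The real part of this sum is $\sum|\omega_{\mathsf T}|^2-2(\operatorname{Im}\lambda)^2$. Apply the first claim to the coordinatewise moduli of $r$ and $\omega$. It shows that the absolute values of the terms of the series sum to at most $2e^{(\operatorname{Im}\lambda)^2}$. The extension is therefore entire in $\lambda$, and Cauchy's estimates on $|\lambda|=1$ give the other claims.
\end{proof}

\subsection{The predictor after any number of steps}\label{sec:limit}

Given the data stream, let $w_1=0$, let $f_t$ be the $\cK$-component of $F(w_t)$, and put
\begin{equation}\label{eq:limit}
w_{t+1}=w_t+\eta_t\nabla F_{\hat r_t}(w_t),\qquad
\hat r_t=-\frac1B\sum_{i=1}^B\ell'\big(f_t(x_{t,i}),y_{t,i}\big)K_{x_{t,i}}+\sigma_to_t .
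\end{equation}
By Lemma~\ref{lem:F}, $\|f_t\|<2$ and $\|\hat r_t\|\le C$. Almost surely $\hat r_t\ne0$ for all $t$. In case (A) this holds because the functions $K_x$ at distinct points are linearly independent.

\begin{theorem}\label{thm:limit}
For almost every data stream and every $t$, as $N\to\infty$ we have $|\beta_t|\to|w_t|$ and $f^N_{\beta_t}\to f_t$ uniformly on bounded sets, both in probability.
\end{theorem}

For a single step with $\|\hat r_1\|=1$ we get $F(w_2)=\eta e^{-\eta^2/2}\hat r_1$, which is the leading term found in \cite{crz}. The proof uses Gaussian conditioning in an adapted basis, as in \cite{benning}. The additional observation is that $F$ is its own Gaussian process interpolant.

\begin{proof}
Adjoin independent fields $\phi_{o_t}$ with covariance $k$, so that $\phi_r$ is defined for $r\in\cG$. We may take $\zeta_t=\nabla\phi_{o_t}(\beta_t)/\sqrt N$. Fix a time horizon, and let $\cG_0$ be any finite-dimensional subspace of $\cG$ containing the $K_{x_{t,i}}$ and $o_t$ up to that horizon. Choose an orthonormal basis $b_1,\dots,b_m$ of $\cG_0$, and write $\varphi_j=\phi_{b_j}/\sqrt N$ and $F_j=F_{b_j}$. The $\varphi_j$ are independent with covariance $k/N$. The recursions \eqref{eq:sgd} and \eqref{eq:limit} are now the same algorithm, run on $(\varphi_j)$ and on $(F_j)$. Each step is a combination of the $m$ gradients, with coefficients that depend continuously on the $m$ values.

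Let $V_t$ be the span of the vectors $\Psi(b_j,w_s)$ with $j\le m$ and $s<t$. Suppose that $w_1,\dots,w_t$ are distinct and lie in $V_t$. By \eqref{eq:gram} the generators of $V_{t+1}$ are linearly independent, and by \eqref{eq:formulas}
\begin{equation}\label{eq:triangular}
\nabla F_j(w_t)\in\Psi(b_j,w_t)+V_t .
\end{equation}
Since $\hat r_t\neq0$, we get $w_{t+1}\in V_{t+1}\setminus V_t$. So the supposition holds at all times, and the gradients $\nabla F_j(w_s)$, $s<t$, form a basis of $V_t$.

We show by induction on $t$ that the values $\varphi_j(\beta_s)$ and the Gram matrix of the gradients $\nabla\varphi_j(\beta_s)$, $s<t$, converge in probability to their counterparts for $F$. Assume this at time $t$. Let $V\subset\R^N$ be the span of these gradients, and identify it isometrically with $V_t$ by applying Gram--Schmidt on both sides. Under this identification $\beta_s\to w_s$ for $s\le t$, and $\nabla\varphi_j(\beta_s)\to\nabla F_j(w_s)$ for $s<t$.

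Condition on the values and gradients at times $s<t$. Each $\beta_s$ is a function of earlier observations, so the usual conditioning formulas apply as if the points were fixed. The restriction of $\varphi_j$ to $V$, and its derivatives in orthonormal directions normal to $V$, are a priori independent fields on $V$ with covariance $k/N$. We treat them separately.

The conditional mean of $\varphi_j|_V$ is the unique function $\sum_{s<t}A_s(\cdot)k(\cdot,\beta_s)$, with $A_s$ affine, that matches the observed values and gradients. At distinct points these observations have a nonsingular covariance, because $k$ has a spectral density. So the interpolant depends continuously on the points and the data. By \eqref{eq:formulas}, $F_j|_{V_t}$ has exactly this form, since the coefficients $c_s$ are linear functions of $w\in V_t$. It is therefore the limit of the interpolants. Conditional variances are at most $1/N$. Hence $\varphi_j(\beta_t)\to F_j(w_t)$, and the $V$-component of $\nabla\varphi_j(\beta_t)$ converges to the $V_t$-component of $\nabla F_j(w_t)$.

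The normal derivatives vanish at the earlier points. At $\beta_t$ they are therefore independent centered Gaussians with variance $(\nu+o(1))/N$. By \eqref{eq:gram}, the number $\nu$ is the squared distance from $\Psi(b_j,w_t)$ to $V_t$. The law of large numbers shows that the normal components of the $m$ new gradients have Gram matrix tending to $\nu I_m$. By \eqref{eq:gram} and \eqref{eq:triangular}, this is also the Gram matrix of the normal components of the $\nabla F_j(w_t)$. This completes the induction.

Since $\cG_0$ may contain any given $e_\alpha$, every coefficient of $f^N_{\beta_t}$ converges to that of $f_t$. Uniform convergence follows from \eqref{eq:tail} and the entropy bound $\mathbb E\sup_{|\beta|\le\rho}|\phi_\alpha(\beta)|\le C_\rho\sqrt N$ \cite{adler}.
\end{proof}

\subsection{The response function}\label{sec:response}

Put $\psi_t=\Psi(\hat r_t,w_t)$ and $u_t=\ip{\hat r_t}{F(w_t)}$. Inserting \eqref{eq:formulas} into \eqref{eq:limit} gives
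\begin{equation}\label{eq:expansion}
w_t=\sum_{s<t}\eta_sR(t,s)\psi_s,
\end{equation}
where $R(s+1,s)=1$ and, for $t>s$,
\begin{equation}\label{eq:R}
R(t+1,s)=(1-\eta_tu_t)R(t,s)+\sum_{s<j<t}\eta_t\eta_j\ip{\psi_t}{\psi_j}R(t,j)R(j,s).
\end{equation}
This is a discrete form of the response equation of \cite{ck}. Its coefficients are random and have both signs. As in \cite{guionnetmazza}, we solve it with free semicircular operators.

On the Fock space $\bigoplus_{n\ge0}\cH^{\otimes n}$, with vacuum vector $\Omega$, let $S(\psi)$ be the sum of the map $z\mapsto\psi\otimes z$ and its adjoint. We use three standard facts \cite{nica}. The operator $S(\psi)$ is linear in $\psi$ and has norm $2|\psi|$. Its spectral measure at $\Omega$ is the semicircle law on $[-2|\psi|,2|\psi|]$. Finally, $\ip\Omega{S(\psi_1)\cdots S(\psi_n)\Omega}$ is the sum over non-crossing pairings of the product of the paired inner products. With $G_j=S(\psi_j)-u_j$, it follows that
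\begin{equation}\label{eq:fock}
R(t,s)=\big\langle\Omega,(1+\eta_{t-1}G_{t-1})\cdots(1+\eta_{s+1}G_{s+1})\Omega\big\rangle .
\end{equation}
Indeed, pairing a new factor $S(\psi_t)$ with $S(\psi_j)$ separates the indices between $j$ and $t$ from those between $s$ and $j$, so the right side satisfies \eqref{eq:R}.

Near a suboptimal predictor, \eqref{eq:fock} will grow exponentially. The next lemma shows that such growth cannot be hidden by cancellations in \eqref{eq:expansion}. Put $\theta=1/d$ in case (A) and $\theta=0$ in case (B).

\begin{lemma}\label{lem:R}
Almost surely, $|R(t,s)|\le\exp(Ct^\theta\log t)$ for all large $t$ and all $s<t$.
\end{lemma}

\begin{proof}
Suppose that $q\in\cG$ is orthogonal to every $\hat r_j$ with $j<t$ and $j\ne s$. Pair \eqref{eq:expansion} with $\Psi(q,w_s)$, and use $|w_t|\le Ct$. This gives
\begin{equation}\label{eq:dual}
\eta_s\,|R(t,s)|\,|\ip q{\hat r_s}|\le Ct\,\|q\| .
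\end{equation}
In case (B) we take $q=o_s$ and are done.

In case (A) let $n=\lceil(Bt)^{1/d}\rceil$. The polynomials of degree at most $n$ in each variable form a space of dimension greater than $Bt$. So some nonzero $\pi$ in this space vanishes at all inputs sampled before time $t$ other than $x_{s,1}$. Choose $\pi$ as a measurable function of those inputs, so that it is independent of $x_{s,1}$. Normalize it by $\sup_Q|\pi|=1$, where $Q\supset[-1,1]^d$ is a cube containing the support of the inputs.

The Remez inequality of \cite{remez} states that a polynomial of total degree at most $dn$ satisfies $\sup_Q|\pi|\le(4d\operatorname{vol}Q/\operatorname{vol}E)^{dn}\sup_E|\pi|$ for every $E\subset Q$ of positive volume. Hence the subset of $Q$ where $|\pi|\le t^{-3dn}$ has volume at most $Ct^{-3}$. The input density is bounded, so by Borel--Cantelli, almost surely $|\pi(x_{s,1})|\ge t^{-3dn}$ for all large $t$ and all $s<t$.

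Take $q=\pi e^{-|x|^2/2}$. Bernstein's growth inequality in each variable bounds the coefficients of $\pi$ by $(1+\sqrt2)^{dn}$. Expanding in the $e_\alpha$ gives $\|q\|\le e^{Cn\log t}$. Also $|f_s(x)|\le2$, so $|\ell'(f_s(x),y)|\ge c$ by compactness, and $|\ip q{\hat r_s}|\ge c\,t^{-3dn}$. The claim follows from \eqref{eq:dual}.
\end{proof}

\subsection{Convergence to the kernel machine}\label{sec:main}

We can now prove the main result. Together with Theorem~\ref{thm:limit} it gives \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Assume (A) or (B). There is $c>0$ such that, for almost every data stream and all large $t$,
\[
0\le\cL(f_t)-\cL_*(2)\le t^{-c}.
\]
If the constraint is active, meaning that $\cL_*(2)>\inf_{\cK}\cL$, then the minimizer $f_*$ of $\cL$ on $\{\|f\|\le2\}$ is unique, $\|f_t-f_*\|\to0$, and $|w_t|\to\infty$.
\end{theorem}

\begin{proof}
The lower bound holds because $\|f_t\|<2$. For the upper bound, regard $\cL$ as a function on $\cG$ that ignores the $\ell^2$-component, and put $U=\cL\circ F$. By Lemma~\ref{lem:F}, $U$ is bounded and has a bounded Lipschitz gradient. Write
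\[
r_t=-\nabla\cL(f_t),\qquad \hat r_t=r_t+\xi_t+\sigma_to_t .
\]
The $\xi_t$ are bounded martingale differences, and $\nabla U(w_t)=-\nabla F_{r_t}(w_t)$. Let $v_t=|\nabla U(w_t)|$ and $m_t=\ip{\nabla U(w_t)}{\nabla F_{\xi_t}(w_t)}$. Since $\sigma_t\le C\eta_t$, Taylor's formula gives
\begin{equation}\label{eq:descent}
U(w_{t+1})\le U(w_t)-\eta_tv_t^2+\eta_tm_t+C\eta_t^2 .
\end{equation}

\emph{Step 1: sampling errors.} A martingale in a Hilbert space, started at $0$ and with increments bounded by $c_j$, has norm at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sum c_j^2))$ \cite{pinelis}. Apply this to the four sums with terms
\begin{equation}\label{eq:four}
\eta_jm_j,\qquad \eta_j\nabla F_{\xi_j}(w_j),\qquad \eta_j\Psi(\xi_j,w_j),\qquad \eta_j\ip{\xi_j}{f_j}.
\end{equation}
By Borel--Cantelli, almost surely for all large $T$, each sum over any $n$ consecutive times in $[T/2,T]$ has norm at most $T^{-a}\sqrt n\log T$, simultaneously for all $n$. Fix such a $T$. From \eqref{eq:descent}, for $T/2\le s\le T$,
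\begin{equation}\label{eq:monotone}
\cL(f_T)+\sum_{s\le j<T}\eta_jv_j^2\le\cL(f_s)+CT^{1/2-a}\log T .
\end{equation}

\emph{Step 2: a long window with little motion.} Choose $b$ with $\theta<b<(1-a)/7$, and put
\[
\tau=T^b,\qquad n=\lceil\tau T^a\rceil,\qquad \varepsilon=\tau\,T^{-(1-a)/2}.
\]
Then $\varepsilon\tau^{5/2}\to0$. The interval $[T/2,T)$ contains at least $cT^{1-a}/\tau$ disjoint windows $\{s,\dots,s+n\}$. In each of them $c\tau\le\sum\eta_j\le C\tau$. By \eqref{eq:monotone}, one of these windows has $\sum\eta_jv_j^2\le C\tau T^{a-1}$. By Cauchy--Schwarz it has $\sum\eta_jv_j\le C\varepsilon$.

Within this window, all partial sums of \eqref{eq:four} are at most $C\sqrt\tau\,T^{-a/2}\log T\le\varepsilon$, and $\sum\eta_j\sigma_j\le C\tau/T\le\varepsilon$. Hence $|w_j-w_s|\le C\varepsilon$ throughout the window.

\emph{Step 3: freezing the operator.} Let $G=S(\Psi(r_s,w_s))-\ip{r_s}{f_s}$. The top of its spectrum is
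\begin{equation}\label{eq:gap}
\gamma=2\|r_s\|-\ip{r_s}{f_s}=\max_{\|f\|\le2}\ip{r_s}{f-f_s}\ \ge\ \cL(f_s)-\cL_*(2)\ \ge\ 0,
\end{equation}
where we used the convexity of $\cL$. For $j$ in the window,
\[
G_j=G+\Delta_j+\Xi_j,\qquad \Xi_j=S(\Psi(\xi_j,w_j))-\ip{\xi_j}{f_j},
\]
and $\|\Delta_j\|\le C\varepsilon$ by Step 2. The operators $\Xi_j$ are not small. Their partial sums $M_j=\sum_{s<i<j}\eta_i\Xi_i$ are: since $S$ is linear, $\|M_j\|\le3\varepsilon$. We have the identity
\[
(1+\eta_jG_j)(1+M_j)=(1+M_{j+1})(1+\eta_jG)+\eta_j\big(\Delta_j+G_jM_j-M_{j+1}G\big).
\]
As $G$ and the $G_j$ are uniformly bounded, the right side equals $(1+M_{j+1})(1+\eta_jG+\eta_jE_j)$ with $\|E_j\|\le C\varepsilon$. Put $t=s+n+1$. Since $M_{s+1}=0$, the operator in \eqref{eq:fock} equals the ordered product
\[
(1+M_t)\prod_{s<j<t}(1+\eta_jG+\eta_jE_j).
\]
For large $T$ each $1+\eta_jG$ is positive, with norm $1+\eta_j\gamma\ge1$. Let $\Lambda=\prod_{s<j<t}(1+\eta_j\gamma)$. Expanding in the $E_j$ and $M_t$, we obtain
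\begin{equation}\label{eq:frozen}
\Big|R(t,s)-\Big\langle\Omega,\prod_{s<j<t}(1+\eta_jG)\,\Omega\Big\rangle\Big|\le\Lambda\big(e^{C\varepsilon\tau}-1\big)\le C\varepsilon\tau\Lambda .
\end{equation}

\emph{Step 4: the gap is small.} The spectral measure of $G$ at $\Omega$ is a semicircle of bounded radius with upper edge $\gamma$, or a point mass if $r_s=0$. It gives mass at least $c\tau^{-3/2}$ to $[\gamma-1/\tau,\gamma]$. For $\lambda$ in that interval,
$\prod(1+\eta_j\lambda)\ge\Lambda\prod(1-\eta_j/\tau)\ge c\Lambda$,
and the product is positive on the rest of the spectrum. Since $\varepsilon\tau^{5/2}\to0$, \eqref{eq:frozen} gives
\[
R(t,s)\ge c\,\tau^{-3/2}\Lambda\ge c\,\tau^{-3/2}e^{c\gamma\tau}.
\]
Lemma~\ref{lem:R} now forces $\gamma\le CT^{\theta-b}\log T$. By \eqref{eq:gap} and \eqref{eq:monotone},
\[
\cL(f_T)-\cL_*(2)\le C\big(T^{\theta-b}+T^{1/2-a}\big)\log T,
\]
which proves the first assertion.

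\emph{Step 5: the predictor.} Suppose that the constraint is active. Let $f_*$ be a minimizer and $r_*=-\nabla\cL(f_*)$. Then $r_*\ne0$ and $f_*=2r_*/\|r_*\|$. For $\|f\|\le2$, convexity gives
\[
\cL(f)-\cL_*(2)\ge\ip{r_*}{f_*-f}\ge\frac{\|r_*\|}4\,\|f-f_*\|^2 .
\]
So $f_*$ is unique and $f_t\to f_*$. By Lemma~\ref{lem:F}, $e^{-|w_t|^2/2}\le2-\|f_t\|\to0$.
\end{proof}

The last assertion separates this result from lazy training. The parameters travel an unbounded number of correlation lengths, and the predictor still settles on a function that can be computed from the data alone.

\subsection{Comparison with local minima and other optimizers}\label{sec:finite}

We now remove the factor $1/\sqrt N$ and consider the training loss used in \cite{crz},
\[
L_N(\beta)=\cL(\phi(\beta,\cdot)).
\]
Here we assume that the first three derivatives of the convex loss $\ell$ are bounded, as they are for cross-entropy. The law $\mu$ may depend on $N$, provided that the inputs stay in a fixed bounded subset of $\R^d$. In particular, the number of training examples is unrestricted.

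\begin{theorem}\label{thm:finite}
Fix $\epsilon\in(0,1)$ and $A\ge1$. Each of the following holds with probability tending to $1$ as $N\to\infty$.
\begin{itemize}
\item[(i)] For all $|\beta|\le N^A$,
$L_N(\beta)\le\cL_*\big((2-\epsilon)\sqrt N\big)-\lambda_{\min}\big(\nabla^2L_N(\beta)\big)+N^{-A}$.
\item[(ii)] For all $|\beta|\le N^A$, $L_N(\beta)\ge\cL_*\big(C_A\sqrt{N\log N}\big)$.
\item[(iii)] Let a given algorithm adaptively choose points $\beta_1,\dots,\beta_T\in\R^N$, with $T=o(\sqrt N)$, observing the functions $\phi(\beta_t,\cdot)$ and $\nabla_\beta\phi(\beta_t,\cdot)$. Then $L_N(\beta_t)\ge\cL_*\big((2+\epsilon)\sqrt N\big)$ for all $t\le T$.
\end{itemize}
\end{theorem}

The net argument in (i) follows \cite{subag,sellke}. Part (iii) reduces to a scalar bound of the kind known for spin glasses \cite{huangsellke}, which we derive from Lemma~\ref{lem:two}.

\begin{proof}
(i) Let $Z_\alpha$ be the supremum, over $|\beta|\le N^A$, of $|\phi_\alpha|$ and of the operator norms of its first three derivatives. Dudley's entropy bound \cite{adler} gives $\mathbb EZ_\alpha\le C_A\sqrt{N\log N}$. Truncate the expansion of $\phi$ to the $m\le(1+\log N)^d$ indices with $|\alpha|\le\log N$. With high probability $Z_\alpha\le N$ for all these indices. By \eqref{eq:tail} and Markov's inequality, the omitted terms change $L_N$ and its Hessian by less than any fixed power of $1/N$ on the ball. The omitted components of $\nabla\cL$ are equally small.

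For fixed $\beta$ and a unit vector $r\in\R^m$, a covariance computation shows that $W_r(\beta)=\nabla^2\phi_r(\beta)+\phi_r(\beta)I$ is a GOE matrix with off-diagonal variance $1$. The empirical spectral measure of $W_r/\sqrt N$ leaves a fixed neighborhood of the semicircle law with probability at most $e^{-cN^2}$ \cite{bag}. So, except with that probability, $W_r$ has at least $m+1$ eigenvalues above $(2-\epsilon/2)\sqrt N$. An $N^{-2}$-net of pairs $(\beta,r)$ has size $e^{O(N\log N)}$, and $W$ is $C\sqrt m\,N$-Lipschitz in $(\beta,r)$. Hence, with high probability, every $W_r(\beta)$ has $m+1$ eigenvalues above $\rho=(2-\epsilon)\sqrt N$.

Fix $\beta$. Let $f\in\cK$ be the truncated predictor, and let $r\in\R^m$ be the retained part of $-\nabla\cL(f)$. There is a unit vector $v$, orthogonal to the $m$ gradients $\nabla\phi_\alpha(\beta)$, with $v^\top W_r(\beta)v\ge\rho\|r\|$. Along $v$ the term containing $\ell''$ vanishes. The second derivative of the truncated loss is therefore
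\[
-\partial_v^2\phi_r(\beta)\le-\big(\rho\|r\|-\ip rf\big).
\]
As in \eqref{eq:gap}, the bracket is at least $\cL(f)-\cL_*(\rho)$, up to the truncation error. This proves (i).

(ii) For any $\rho>0$, let $f_*$ minimize $\cL$ on the ball of radius $\rho$, and put $r=-\nabla\cL(f_*)$. Then $\ip r{f_*}=\rho\|r\|$. Convexity of $\ell$ gives
\begin{equation}\label{eq:scalar}
L_N(\beta)\ge\cL_*(\rho)+\rho\|r\|-\phi_r(\beta).
\end{equation}
If $r=0$ there is nothing more to prove. Otherwise it suffices that the scalar field $\varphi=\phi_r/\|r\|$, which has covariance $k$, is at most $\rho$ at $\beta$. The entropy bound above and Gaussian concentration give (ii).

(iii) Use \eqref{eq:scalar} with $\rho=(2+\epsilon)\sqrt N$. The components of $\phi$ orthogonal to $r$ are independent of $\varphi$, so we may reveal them in advance, together with any randomness of the algorithm. We may also assume that the $\beta_t$ are distinct.

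Represent $\varphi$ by a white noise on the RKHS of $k$. The first $t$ observations reveal this noise on the space $\mathcal O_t$ spanned by affine multiples of $k(\beta_s,\cdot)$, $s\le t$. Let $\chi_1,\dots,\chi_T$ be obtained from the $k(\beta_t,\cdot)$ by Gram--Schmidt, and let $P_t$ project $\R^N$ onto the span of $\beta_1,\dots,\beta_t$. If $P_tv=0$ and $s\le t$, then $\ip v\cdot k(\beta_s,\cdot)$ represents the derivative $\partial_v$ at $\beta_s$. Consequently, for $h$ affine and $j\le t$,
\[
\big\langle\ip v\cdot\chi_t,\ h\chi_j\big\rangle=(\partial_vh)\,\delta_{tj}.
\]
Thus $v\mapsto\ip v\cdot\chi_t$ embeds $\ker P_t$ isometrically in $\mathcal O_t\ominus\mathcal O_{t-1}$, with codimension at most $t+1$. Conditionally on the past, observation $t$ reveals a standard Gaussian vector $g_t\in\ker P_t$ and at most $t+1$ further standard Gaussians. Let $\beta$ be any of the queried points. Expanding the unit vector $k(\beta,\cdot)\in\mathcal O_T$ gives
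\[
\varphi(\beta)=\sum_{t\le T}\ip{g_t}\beta\,\chi_t(\beta)+O_{\mathbb P}(T).
\]
The error is uniform in $\beta$, as it is bounded by the norm of the $O(T^2)$ further Gaussians.

The matrix $\Gamma=(g_1,\dots,g_T)$ can be completed to a standard Gaussian $N\times T$ matrix by adding a matrix of Frobenius norm $O_{\mathbb P}(T)$. So $\|\Gamma\|\le\sqrt N+O_{\mathbb P}(T)$. Put $z=\|\Gamma\|^{-1}\sum_t\chi_t(\beta)g_t$, so that $|z|\le1$ by Bessel's inequality. For $0\le j<T$ we have $P_{j+1}g_t=0$ whenever $t>j$, and hence
\[
|P_{j+1}z|^2\le\sum_{t\le j}\chi_t(\beta)^2=e^{-|\beta-P_j\beta|^2}\sum_{t\le j}\chi_t(P_j\beta)^2\le e^{-|\beta-P_j\beta|^2}.
\]
Lemma~\ref{lem:two}, with $P_j=I$ for $j>T$, gives $\ip\beta z\le2$. Therefore $\varphi(\beta)\le2\sqrt N+O_{\mathbb P}(T)$, which proves (iii).
\end{proof}

\section{Consequences for learning}\label{sec:cons}

\subsection{Interpolation and generalization}

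Take $n$ distinct inputs with Gram matrix $\mathbf K$, real labels $\mathbf y$ and the squared loss, under (B). By \eqref{eq:formulas} and \eqref{eq:expansion}, $f_t$ lies in the span of the $K_{x_i}$, where $\cL$ is strictly convex. Theorem~\ref{thm:main} therefore gives
\[
f_t\longrightarrow\sum_i\big[(\mathbf K+\lambda I)^{-1}\mathbf y\big]_iK_{x_i},
\]
where $\lambda\ge0$ is the least value for which this function has norm at most $2$. The black box performs kernel ridge regression with a ridge that it selects itself. In particular,
\[
\text{the training error tends to zero}\quad\Longleftrightarrow\quad\mathbf y^\top\mathbf K^{-1}\mathbf y\le4 .
\]
The linearized model has no such threshold. Nor is the threshold a limit of expressivity. Along equally spaced points of a line in parameter space, the vectors $(\phi(\beta,x_i))_{i\le n}$ form a stationary Gaussian sequence with decaying correlations. It is ergodic and has full support, so the infimum of the training error is almost surely zero for every $N$ and every $\mathbf y$.

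The predictors $f_t$ remain in the ball of radius $2$ at all times. For an i.i.d.\ training sample, the usual Rademacher bound \cite{bartlett} thus gives an expected generalization gap of $O(n^{-1/2})$, uniformly in $t$. Also $\|K_x-K_{x'}\|\le|x-x'|$, so no perturbation of the input smaller than $|f_t(x)|/2$ changes the predicted sign.

\subsection{Classification and transfer}

For labels $\pm1$, take the cross-entropy $\ell(z,y)=\log(1+e^{-\kappa yz})$ with any fixed logit scale $\kappa>0$. Theorem~\ref{thm:main} identifies the trained black box with kernel logistic regression whose logit has norm at most $2\kappa$. On finitely many distinct inputs the constraint is always active. As $\kappa\to\infty$, the normalized solution tends to the hard margin support vector machine without intercept \cite{rosset}. So although the model is not built as a kernel method, training makes it one.

Under (B), any finite number of initial steps may be replaced by steps on a different task, and the proofs are unchanged. If the constraint is active for the new task, the limit is the same function $f_*$ at every input. In that case pretraining is forgotten completely, even at inputs far from the new data.

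\subsection{The band of local minima}

At a local minimum the Hessian is positive semidefinite. By Theorem~\ref{thm:finite}, with high probability every local minimum of the original classifier in $|\beta|\le N^A$ satisfies
\[
\cL_*\big(C_A\sqrt{N\log N}\big)\ \le\ L_N(\beta)\ \le\ \cL_*\big((2-\epsilon)\sqrt N\big)+N^{-A},
\]
and the left side also bounds the global minimum on that ball. This is a version of the band proposed in \cite{choromanska}, for a loss that is actually computed from data. For the Gaussian kernel and targets of finite smoothness, approximation errors typically decay logarithmically in the norm \cite{smalezhou}. If $\cL_*(\rho)-\inf_\cK\cL\sim c(\log\rho)^{-s}$, the two sides of the band agree to leading order. All of these local minima then have excess risk $(1+o(1))\,c\,(\frac12\log N)^{-s}$.

\section{Conclusion}

The black box of \cite{crz} can be solved beyond the regime in which it can be linearized. In Sections~\ref{sec:tree} and~\ref{sec:limit} we replaced it by a deterministic map into the RKHS ball of radius $2$. In Sections~\ref{sec:response} and~\ref{sec:main} we showed that minibatch training reaches the smallest risk in that ball, because the growth rate of the response function is the duality gap of the convex problem. In Section~\ref{sec:finite} we found the same radius in the original normalization, both for local minima and for first-order methods. The ruggedness that keeps training from the global minimum is, in this model, also what keeps it from overfitting.

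Three limitations remain. First, Theorem~\ref{thm:main} takes $N\to\infty$ before $t\to\infty$ and at a fixed logit scale. For the unscaled logits we have proved the bounds of Theorem~\ref{thm:finite}, but not that gradient descent stops exactly at the radius $2\sqrt N$. Second, for a finite training set or for $d\le14$ our proof needs the vanishing perturbation. Third, we have used decreasing learning rates, and so have not addressed the critical constant learning rate observed in \cite{crz}.

\end{document}
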